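# Temporal Aggregation and Identification of Shocks in Nonlinear Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the shocks of a nonlinear autoregressive model keep their meaning under a change of time unit. The innovation at some lower frequency can be a function of the original innovations alone if and only if the model splits, after a change of variables, into an autoregression on a Lie group and a finite moving average. Under stationarity the group is nilpotent, and the autoregression is linear in dimensions one and two. We then consider any smooth $n$-variable model that is invertible in its state and sampled every $h\ge n+2$ periods, and find all functions of the intervening shocks that can be recovered from the sample. In the stationary case only constants can be recovered, unless some function of the state follows an exact linear AR(1). Finally, we show that invariance to the time unit is an identifying restriction for impulse responses.

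**Keywords:** Nonlinear Autoregressive Model, Nonlinear Innovations, Temporal Aggregation, Recoverability, Impulse Response Functions, Nilpotent Lie Group.

**JEL Codes:** C14, C22, C32.

## 1 Introduction

In a linear Vector Autoregressive (VAR) model of order one, the quarterly innovation is a weighted sum of three monthly innovations. It can therefore be read as a summary of the exogenous disturbances of the quarter. Gouriéroux and Lee (2025, Section 2.2) point out that this reading generally fails in nonlinear models. There the low-frequency innovation also depends on the initial state, so that shocks and Impulse Response Functions (IRF) depend on the time unit. They do not determine which models escape this problem, or how much of the shocks survives in the others. We answer these two questions and draw the consequences for identification.

We first classify the *coherent* models, whose shocks aggregate over time independently of the state (Propositions 1 and 2). No functional form is assumed. Apart from a component with finite memory, a stationary coherent model is a transformed autoregression on a nilpotent group. It is a transformed linear VAR when there are at most two variables. Nonlinear solutions appear with three variables.

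The main result concerns models that need not be coherent (Proposition 3). Every smooth model that is invertible in its state has a largest factor following an autoregression on a group. Once the sampling interval reaches $n+2$, the aggregated innovation of this factor is all that the data reveal exactly about the shocks. Under stationarity this factor is trivial unless the model contains an exact linear AR(1).

We then use coherence as an identifying restriction (Propositions 4 and 5). It determines the persistent component of a stationary process and the whole distribution of its responses to a change of state. If each structural shock is required to aggregate separately, the model must be a nonlinear mixture of independent sources.

Temporal aggregation has been studied mainly within given classes, such as linear and GARCH models [see Hansen and Sargent (1991), Drost and Nijman (1993), Marcellino (1999)]. The term recoverability is taken from the linear theory of Chahrour and Jurado (2022). In nonlinear models, independence of the shocks has little identifying power [Kolesár and Plagborg-Møller (2025)]. Positive results assume independent sources [Hyvärinen and Morioka (2017)], additive shocks [Duffy and Mavroeidis (2026)], or shifts in the distribution of the shocks [Virolainen (2026)]. Here the structure is derived from an invariance requirement.

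Several of the ideas come from other fields. For two periods and a map that is bijective in each argument, the algebraic part of Proposition 1 is the classical solution of the generalized associativity equation [Aczél, Belousov and Hosszú (1960)]. That inputs can be aggregated in a system already defined on a group is known in navigation [Barrau and Bonnabel (2019)]. Our proofs use counterfactual maps as in Dance and Bloem-Reddy (2024), orbits as in nonlinear control [Jakubczyk and Sontag (1990)], and the developing map of a Lie foliation [Fedida (1971)]. To our knowledge, the general classification, the description of the recoverable functions, and identification by coherence are new.

Section 2 sets up the framework. Section 3 describes the coherent models, Section 4 the recoverable functions, and Section 5 the identification results. Section 6 concludes. The longer proofs are in the appendix.

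## 2 Nonlinear Framework and Change of Time Unit

### 2.1 Representations and Responses

**Definition 1.** A *representation* is a model on $\mathbb R^n$,
$$y_t=g(y_{t-1},\varepsilon_t),\tag{2.1}$$
where the $\varepsilon_t$ are i.i.d. $N(0,Id)$ and independent of the past. The function $g$ is locally Lipschitz. Each $g(y,\cdot)$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and $\partial g/\partial e$ is continuous in $(y,e)$.

This is the representation of Gouriéroux and Lee (2025, Proposition 1), with Lipschitz dependence on the state. The function $g$ may have kinks in $y$ and need not be invertible in $y$. The transition density is positive and continuous. We call the model *stationary* if it has an invariant probability distribution.

A sequence of shocks $w=(e_1,\dots,e_h)$ is called a *word* of length $h$. We write
$$g_e=g(\cdot,e),\qquad g_w=g_{e_h}\circ\dots\circ g_{e_1}.$$
The Pseudo IRF (PIRF) at horizon $h$, for a change of state from $y$ to $y'$, is the random vector $g_w(y')-g_w(y)$ with $w=(\varepsilon_1,\dots,\varepsilon_h)$. The IRF to a shock $\delta$ corresponds to $y=g(y_{-1},\varepsilon_0)$ and $y'=g(y_{-1},\varepsilon_0+\delta)$.

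### 2.2 Coherence

A *low-frequency model* is a continuous map $\tilde g:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ that is bijective in its second argument. The distribution of its shock $\tilde\varepsilon$ is left free, since it is only a normalization.

**Definition 2.** The representation $g$ is *coherent at $h\ge2$* if there are a low-frequency model $\tilde g$ and a function $k$ such that
$$g_w(y)=\tilde g(y,k(w))\quad\text{for all $y$ and all words $w$ of length $h$.}\tag{2.2}$$
It is *coherent* if this holds for some $h\ge2$.

Coherence is also the condition under which responses do not depend on the time unit.

**Lemma 1.** *The representation $g$ is coherent at $h$ if and only if there is a low-frequency model such that, for all $y,y'$, the pairs $(g_w(y),g_w(y'))$ and $(\tilde g(y,\tilde\varepsilon),\tilde g(y',\tilde\varepsilon))$ have the same distribution.*

**Proof.** Under (2.2), take $\tilde\varepsilon=k(w)$. Conversely, equality in distribution gives
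$$\tilde g(y,\cdot)^{-1}(g_w(y))=\tilde g(y',\cdot)^{-1}(g_w(y'))$$
for almost every $w$, and hence for every $w$ by continuity. Call the common value $k(w)$. ∎

### 2.3 Autoregressions on Groups

Let $N$ be a contractible Lie group, that is, $\mathbb R^d$ with a smooth group law. Its unit is denoted by $1$, and $d=0$ is allowed. Let $\alpha$ be a smooth automorphism of $N$.

**Definition 3.** A *group factor* of $g$ is a continuous surjection $X:\mathbb R^n\to N$, with $X(0)=1$, such that $x_t=X(y_t)$ satisfies, for some function $\eta$ and along every trajectory,
$$x_t=\alpha(x_{t-1})\,\eta(\varepsilon_t).\tag{2.3}$$

Iterating (2.3) gives
$$x_h=\alpha^h(x_0)\,\zeta_h,\qquad \zeta_h=\alpha^{h-1}(\eta(\varepsilon_1))\cdots\alpha(\eta(\varepsilon_{h-1}))\,\eta(\varepsilon_h).\tag{2.4}$$
The aggregated innovation $\zeta_h$ does not involve the initial state.

**Example 1: Linear VAR.** With addition as the group law, (2.3) is $x_t=\Phi x_{t-1}+\eta(\varepsilon_t)$ with $\Phi$ nonsingular.

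**Example 2: A Coherent Heteroscedastic Model.** For $0<|\rho_1|,|\rho_2|<1$, let
$$\begin{aligned}
x_{1,t}&=\rho_1x_{1,t-1}+\varepsilon_{1,t},\\
x_{2,t}&=\rho_2x_{2,t-1}+\varepsilon_{2,t},\\
x_{3,t}&=\rho_1\rho_2x_{3,t-1}+\rho_1x_{1,t-1}\varepsilon_{2,t}+\varepsilon_{3,t}.
\end{aligned}$$
This is (2.3) for the Heisenberg law $(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ab')$, with $\alpha=\mathrm{diag}(\rho_1,\rho_2,\rho_1\rho_2)$. The effect of the second shock depends on the state, yet the model is coherent at every $h$.

**Example 3: Finite Memory.** Let $y_{1,t}=\varepsilon_{1,t}$ and $y_{2,t}=f(y_{1,t-1})+\varepsilon_{2,t}$. The initial state has no effect after two periods, so the model is coherent for every $f$.

## 3 The Coherent Models

Group factors and finite memory are the only sources of coherence.

**Proposition 1.** *A representation is coherent if and only if there are a group factor $X$, a closed set $U\subset\mathbb R^n$, a homeomorphism $y\mapsto(X(y),u(y))$ of $\mathbb R^n$ onto $N\times U$, an integer $q$ and a function $M$ such that, along every trajectory,*
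$$x_t=\alpha(x_{t-1})\,\eta(\varepsilon_t),\qquad u(y_t)=M(\varepsilon_{t-q+1},\dots,\varepsilon_t)\quad(t\ge q).\tag{3.1}$$
*If $d=\dim N$ equals $n$, then $U$ is a single point and the representation is coherent at every $h$.*

The proof is in Appendix A.2.

We call $x_t$ the *persistent component*. Stationarity restricts its form.

**Proposition 2.** *For every group factor of a stationary representation, $N$ is nilpotent. In exponential coordinates, with $\eta_t=\eta(\varepsilon_t)$,*
$$x_t=\Phi x_{t-1}+\eta_t+\tfrac12[\Phi x_{t-1},\eta_t]+\cdots,\tag{3.2}$$
*where the Baker–Campbell–Hausdorff series has finitely many terms. The matrix $\Phi$ preserves the Lie bracket, and its eigenvalues satisfy $0<|\lambda|<1$. If $d\le2$, the bracket is zero and (3.2) is a linear VAR.*

The proof is in Appendix A.3.

The propagation of a shock is then explicit. If the persistent component is moved from $x_0$ to $x_0'$, and $D=x_0'x_0^{-1}$, then
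$$x_h'\,x_h^{-1}=\Phi^hD.$$
Measured as a ratio in the group, the response is linear in $D$ and does not depend on later shocks.

For $n=1$, a coherent model is either a monotone transformation of a linear AR(1) or a finite moving average. In the first case every $g_e$ is injective. In the second, $g_w$ is constant for long words. The double autoregressive model $g(y,e)=\gamma y+\sqrt{a+by^2}\,e$, with $a,b>0$, has neither property, because $g_e$ tends to $+\infty$ at both ends when $e$ is large. It is therefore coherent at no $h$.

In one dimension, the lack of coherence biases the responses in a known direction.

**Corollary 1.** *Let $n=1$ and $h\ge2$, and suppose that $y_h$ has a finite variance given each $y_0$. The variance of the PIRF computed from the quantile representation of $(y_{h\tau})$ is at most the variance of $g_w(y')-g_w(y)$. The inequality is strict for some $y,y'$, unless the model is a transformed linear AR(1) or a finite moving average.*

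**Proof.** The quantile representation couples the two predictive distributions comonotonically. By Hoeffding's covariance formula, this is the unique coupling that minimizes the variance of the difference. Equality for all $y,y'$ therefore implies coherence by Lemma 1, and Proposition 1 applies. ∎

## 4 Recoverable Functions of the Shocks

When coherence fails, one may still hope to measure some aggregate of the shocks, such as the sum of the monthly policy shocks or just its sign. Let $y_0$ have a distribution with full support, as it does under the stationary distribution.

**Definition 4.** A measurable function $k(\varepsilon_1,\dots,\varepsilon_h)$ is *recoverable* if it is almost surely equal to a measurable function of the sampled series $(y_{h\tau})$, past and future values included.

**Assumption I.** The function $g$ is $C^\infty$, and each $g(\cdot,e)$ is a diffeomorphism of $\mathbb R^n$.

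This is the nonlinear counterpart of a nonsingular autoregressive matrix.

**Proposition 3.** *Under Assumption I, the representation has a smooth group factor $X$, of dimension $0\le d\le n$, with the following properties.*

1. *For every $h\ge n+2$, a function of $\varepsilon_1,\dots,\varepsilon_h$ is recoverable if and only if it is almost surely a function of the aggregated innovation $\zeta_h$ in (2.4).*
2. *The factor is maximal. Every map from $\mathbb R^n$ into a group that satisfies an equation of the form (2.3), with an endomorphism in place of $\alpha$, is a function of $X$.*

The proof is in Appendix A.4.

In the stationary case, the existence of a recoverable function can be stated without groups.

**Corollary 2.** *Suppose that Assumption I holds, that the model is stationary, and that $h\ge n+2$. A nonconstant recoverable function of $\varepsilon_1,\dots,\varepsilon_h$ exists if and only if some nonconstant smooth function $\xi:\mathbb R^n\to\mathbb C$ satisfies*
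$$\xi(y_t)=\rho\,\xi(y_{t-1})+\phi(\varepsilon_t),\qquad 0<|\rho|<1,\tag{4.1}$$
*for some $\rho\in\mathbb C$ and some function $\phi$.*

**Proof.** Under (4.1), the variable $\xi(y_h)-\rho^h\xi(y_0)$ is a nonconstant function of the shocks. Conversely, Proposition 3 gives $d>0$, and $N$ is nilpotent by Proposition 2. Hence $N/[N,N]$ is a nonzero vector space, on which (3.2) is a linear VAR. A left eigenvector of its matrix gives $\xi$. ∎

Condition (4.1) requires an eigenfunction of the transition operator whose prediction error is independent of the past. This is a property of the distribution of $(y_t)$. When it fails, no identification scheme satisfying Assumption I yields a recoverable aggregate.

**Example 4: Additive Shocks.** Let $g(y,e)=m(y)+De$, where $m$ is a smooth diffeomorphism and $D$ is nonsingular. Equation (2.3) gives $X(z+De)=X(z)\eta(0)^{-1}\eta(e)$, so $X$ is a homomorphism on $\mathbb R^n$. Thus $X(y)=By$, where $B$ has maximal rank among the matrices for which $Bm(y)$ is an affine function of $By$. Only the aggregated innovation of the largest autonomous linear subsystem is recoverable.

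**Example 5: The Role of the Sampling Interval.** Let $f$ be a smooth nonaffine diffeomorphism of $\mathbb R$, and let
$$y_{i,t}=\tfrac12y_{i+1,t-1}+\varepsilon_{i,t}\quad(i<n),\qquad y_{n,t}=f(y_{1,t-1})+\varepsilon_{n,t}.$$
Every row of $B$ must have a zero last entry, and the row space must be stable under a shift to the right. Hence $d=0$, although only one equation is nonlinear. Yet
$$y_{1,n}-2^{1-n}f(y_{1,0})=\sum_{i=1}^n2^{1-i}\varepsilon_{i,n+1-i}$$
is recoverable at $h=n$. The bound $n+2$ therefore cannot be replaced by $n$.

## 5 Coherence as an Identifying Restriction

### 5.1 Identification of the Responses

Without restrictions, the distribution of the PIRF is not identified. For any smooth family of rotations $R(y)$, the model $y_t=\Phi y_{t-1}+R(y_{t-1})\varepsilon_t$ has the transition of a Gaussian VAR. Its PIRF at horizon one is
$$\Phi(y'-y)+(R(y')-R(y))\varepsilon_1,$$
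whose distribution depends on $R$. Thus Propositions 2 and 7(2) of Gouriéroux and Lee (2025), which assert identification up to a state-independent transformation of the shocks and identification of the PIRF, need an additional hypothesis. [See Doukhan and Truquet (2026) for a related dependence on the representation.] The next result supplies one.

**Proposition 4.** *Let $g$ and $g'$ be coherent representations of the same stationary process, with decompositions (3.1). There is a Lie group isomorphism $F:N\to N'$ such that*
$$X'=F\circ X,\qquad \alpha'=F\circ\alpha\circ F^{-1}.$$
*Moreover, $d=n$ if and only if distinct initial states give distinct predictive distributions at every horizon. In that case $g'(y,e)=g(y,S(e))$ for a fixed diffeomorphism $S$ that preserves $N(0,Id)$, and the joint distribution of all PIRFs is identified.*

The proof is in Appendix A.5.

In particular, the process of Example 2 has no representation as a transformed linear VAR, since its group is not commutative.

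**Remark 1.** Stationarity is needed. Let $R(a)$ be the rotation of angle $a$ about the third axis of $\mathbb R^3$. Then $y\cdot e=y+R(y_3)e$ is a group law. The coherent models $y_t=y_{t-1}\cdot\varepsilon_t$ and $y_t=y_{t-1}+\varepsilon_t$ have the same transition and different PIRFs.

### 5.2 Identification of the Structural Shocks

Structural analysis often asks that the quarterly monetary shock depend only on the monthly monetary shocks. We say that shock $i$ *aggregates separately* if, for some $h\ge2$ and some low-frequency model, the $i$-th component of $\tilde g(y_0,\cdot)^{-1}(y_h)$ is a function of $\varepsilon_{i,1},\dots,\varepsilon_{i,h}$ along every trajectory. Nothing is required of the other shocks.

**Proposition 5.** *If shock $i$ aggregates separately, there is a continuous surjective index $x_{i,t}=\xi_i(y_t)\in\mathbb R$ that follows a scalar autoregression driven by $\varepsilon_{i,t}$ alone. Either it is a finite moving average of this shock, or*
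$$x_{i,t}=\rho_ix_{i,t-1}+\phi_i(\varepsilon_{i,t}),\tag{5.1}$$
*with $\rho_i\neq0$ and $\phi_i$ strictly monotone.*

**Corollary 3.** *If every shock aggregates separately, then $y_t=A(x_{1,t},\dots,x_{n,t})$, where $A$ is a homeomorphism and the sources are as in Proposition 5. Suppose also that the process is stationary, that all sources are of type (5.1), and that no two sources with the same coefficient both have Gaussian innovations. Then, among representations whose shocks all aggregate separately, the shocks and their IRFs are identified up to order and sign.*

Both proofs are in Appendix A.6.

The nonlinear factor model of Gouriéroux and Lee (2025, Section 5.2) is thus forced by the requirement that each shock keep its identity at another frequency.

## 6 Concluding Remarks

In a stationary nonlinear model, shocks with lasting effects can be defined independently of the time unit only through an autoregression on a nilpotent group. Where this holds for the whole state, it identifies the distribution of the PIRFs. Where no such factor exists, a smooth invertible model sampled every $n+2$ periods or more reveals no function of the intervening shocks exactly. The choice of time unit is then a structural assumption.

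Our results concern exact aggregation and point-in-time sampling. They do not measure the error of an approximate aggregate, and they do not cover time-averaged data. Proposition 3, unlike the other propositions, requires invertibility in the state.

## 7 References

Aczél, J., Belousov, V., and M. Hosszú (1960). Generalized Associativity and Bisymmetry on Quasigroups. *Acta Mathematica Academiae Scientiarum Hungaricae*, 11, 127–136.

Barrau, A., and S. Bonnabel (2019). Linear Observed Systems on Groups. *Systems & Control Letters*, 129, 36–42.

Chahrour, R., and K. Jurado (2022). Recoverability and Expectations-Driven Fluctuations. *Review of Economic Studies*, 89, 214–239.

Comon, P. (1994). Independent Component Analysis, a New Concept? *Signal Processing*, 36, 287–314.

Dance, H., and B. Bloem-Reddy (2024). Causal Inference with Cocycles. arXiv:2405.13844.

Doukhan, P., and L. Truquet (2026). Functional Dependence and Synchronous Coupling in Ergodic Autoregressions. arXiv:2607.08567.

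Drost, F., and T. Nijman (1993). Temporal Aggregation of GARCH Processes. *Econometrica*, 61, 909–927.

Duffy, J., and S. Mavroeidis (2026). Identification in (Endogenously) Nonlinear SVARs Is Easier Than You Think. arXiv:2604.07718.

Eriksson, J., and V. Koivunen (2004). Identifiability, Separability, and Uniqueness of Linear ICA Models. *IEEE Signal Processing Letters*, 11, 601–604.

Fedida, E. (1971). Sur les Feuilletages de Lie. *Comptes Rendus de l'Académie des Sciences*, 272, 999–1001.

Gleason, A., and R. Palais (1957). On a Class of Transformation Groups. *American Journal of Mathematics*, 79, 631–648.

Gouriéroux, C., and Q. Lee (2025). Identification of Impulse Response Functions for Nonlinear Dynamic Models. arXiv:2506.13531.

Hansen, L., and T. Sargent (1991). Two Difficulties in Interpreting Vector Autoregressions. In *Rational Expectations Econometrics*, Westview Press.

Hurewicz, W., and H. Wallman (1941). *Dimension Theory*. Princeton University Press.

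Hyvärinen, A., and H. Morioka (2017). Nonlinear ICA of Temporally Dependent Stationary Sources. *Proceedings of AISTATS*, 54, 460–469.

Iwasawa, K. (1949). On Some Types of Topological Groups. *Annals of Mathematics*, 50, 507–558.

Jakubczyk, B., and E. Sontag (1990). Controllability of Nonlinear Discrete-Time Systems: A Lie-Algebraic Approach. *SIAM Journal on Control and Optimization*, 28, 1–33.

Kivioja, V., and E. Le Donne (2017). Isometries of Nilpotent Metric Groups. *Journal de l'École Polytechnique, Mathématiques*, 4, 473–482.

Kolesár, M., and M. Plagborg-Møller (2025). Dynamic Causal Effects in a Nonlinear World: The Good, the Bad, and the Ugly. *Journal of Business & Economic Statistics*, 43.

Kulik, A., and M. Scheutzow (2015). A Coupling Approach to Doob's Theorem. *Rendiconti Lincei, Matematica e Applicazioni*, 26, 83–92.

Marcellino, M. (1999). Some Consequences of Temporal Aggregation in Empirical Analysis. *Journal of Business & Economic Statistics*, 17, 129–136.

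Serre, J.-P. (1951). Homologie Singulière des Espaces Fibrés. *Annals of Mathematics*, 54, 425–505.

Sharpe, R. (1997). *Differential Geometry: Cartan's Generalization of Klein's Erlangen Program*. Springer.

Siebert, E. (1986). Contractive Automorphisms on Locally Compact Groups. *Mathematische Zeitschrift*, 191, 73–90.

Stefan, P. (1974). Accessible Sets, Orbits, and Foliations with Singularities. *Proceedings of the London Mathematical Society*, 29, 699–713.

Sussmann, H. (1973). Orbits of Families of Vector Fields and Integrability of Distributions. *Transactions of the American Mathematical Society*, 180, 171–188.

Virolainen, S. (2026). A Fully Nonlinear Structural Vector Autoregressive Model Identified via Independent Innovation Analysis. arXiv:2608.03486.

## Appendix A: Proofs

Throughout, $\Gamma_y=g(y,\cdot)$. The distribution of $y_j$ given $y_0=y$ is $P_j(y,\cdot)$, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

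### A.1 Published Results Used

**(R1)** Let $G$ be a path-connected separable metrizable group of finite topological dimension. With the finer topology generated by the path components of its open sets, $G$ is a connected Lie group. A continuous map from a locally path-connected space into $G$ remains continuous for this topology [Gleason and Palais (1957)].

**(R2)** A connected Lie group is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space. A contractible Lie group therefore has no nontrivial compact subgroup [Iwasawa (1949)].

**(R3)** If the transition probabilities of a Markov process are mutually equivalent and $\pi$ is an invariant probability, then $\|P_j(y,\cdot)-\pi\|\to0$ for every $y$ [Doob's theorem; see Kulik and Scheutzow (2015)].

**(R4)** A connected Lie group with an automorphism $\alpha$ such that $\alpha^j(x)\to1$ for every $x$ is nilpotent and simply connected [Siebert (1986)].

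**(R5)** Consider the group generated by the flows of a family of complete smooth vector fields. Each orbit is a connected immersed submanifold. It is *weakly embedded*: a smooth map with values in the orbit is smooth as a map into the orbit. Its tangent spaces are spanned by the fields $\varphi_*V$, with $\varphi$ in the group and $V$ in the family. If all orbits have the same dimension, they form a foliation [Sussmann (1973), Stefan (1974)].

**(R6)** Let $\omega$ be a smooth one-form on $\mathbb R^n$ with values in the Lie algebra of $N$, such that $d\omega+\frac12[\omega,\omega]=0$. There is a unique smooth $X:\mathbb R^n\to N$ with $X(0)=1$ and $X^{-1}dX=\omega$ [Cartan's theorem; see Sharpe (1997), Chapter 3].

**(R7)** The loop space of a closed simply connected manifold of positive dimension has nonzero homology in infinitely many degrees [Serre (1951), Chapter IV].

**(R8)** Let two connected nilpotent Lie groups carry left-invariant distances that induce their topologies. Every isometry from one onto the other is a group isomorphism followed by a left translation [Kivioja and Le Donne (2017)].

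**(R9)** Let $z$ have independent nondegenerate components, at most one of them Gaussian. If $F$ is an invertible matrix and $Fz$ has independent components, then $F$ is a scaled permutation matrix [Comon (1994), Eriksson and Koivunen (2004)].

### A.2 Proof of Proposition 1

Suppose that (3.1) holds, and identify $\mathbb R^n$ with $N\times U$. For $h\ge\max(q,2)$, equation (2.2) holds with $\tilde g(y,(\zeta,u))=(\alpha^h(X(y))\zeta,u)$ and $k=(\zeta_h,M)$. If $d=n$, each $N\times\{u\}$ is closed and, by invariance of domain, open. Then $U$ is a point and we may take $q=1$.

Conversely, suppose that $g$ is coherent at $h$. Let $\mathcal H$ be the group of homeomorphisms of $\mathbb R^n$ with locally uniform convergence. It is a separable metrizable topological group, and $y\mapsto\Gamma_y$ is continuous.

**(i) Counterfactual maps.** We show that for each $j\ge h$ there are $T^j_{y,y'}\in\mathcal H$ with
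$$g_w(y')=T^j_{y,y'}(g_w(y))\quad\text{for all $w$ of length $j$.}\tag{A.1}$$
For $j=h$, take $\tilde g(y',\cdot)\circ\tilde g(y,\cdot)^{-1}$.

Assume (A.1) for $j$. Consider a word $(e_1,v,e)$ with $v$ of length $j-1\ge1$, and put $z=g_{(e_1,v)}(y)$. Applying (A.1) to the first $j$ shocks, and then to the last $j$ shocks, gives two expressions for $g_{(e_1,v,e)}(y')$. Since $e$ is arbitrary,
$$\Gamma_{T^j_{y,y'}(z)}\,\Gamma_z^{-1}=T^j_{g(y,e_1),\,g(y',e_1)}.\tag{A.2}$$
For each $e_1$, the point $z$ ranges over $\mathbb R^n$ as $v$ varies. The left side does not involve $e_1$, and the right side does not involve $z$. Both sides are therefore constant, and their value is the required $T^{j+1}_{y,y'}$.

Since $w\mapsto g_w(y)$ is onto, the maps in (A.1) are unique, and $T^j_{y',y''}T^j_{y,y'}=T^j_{y,y''}$. They are continuous in $(y,y')$, being equal to $\Gamma_{g_v(y')}\Gamma_{g_v(y)}^{-1}$ for any $v$ of length $j-1$.

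**(ii) An endomorphism.** Let $\mathcal A$ be the set of $\theta\in\mathcal H$ for which $\alpha(\theta):=\Gamma_{\theta z}\Gamma_z^{-1}$ does not depend on $z$. Equivalently,
$$g(\theta z,e)=\alpha(\theta)\,g(z,e)\quad\text{for all }z,e.$$
Then $\mathcal A$ is a subgroup and $\alpha:\mathcal A\to\mathcal H$ is a continuous homomorphism. By (A.2), $T^j_{y,y'}\in\mathcal A$ and $\alpha(T^j_{y,y'})=T^{j+1}_{y,y'}$.

Let $G$ be the group generated by all the $T^j_{y,y'}$ with $j\ge h$. It is path-connected, it lies in $\mathcal A$, and $\alpha(G)\subset G$. Iterating the last display gives
$$T^j_{y,\theta y}=\alpha^j(\theta)\qquad(\theta\in G,\ j\ge h).\tag{A.3}$$

**(iii) A Lie group.** The set $\{\Gamma_y:y\in\mathbb R^n\}$ has topological dimension at most $n$. Indeed, on a closed ball, $y\mapsto\Gamma_y$ is Lipschitz for the compatible metric
$$\sum_ic_i\min\Big(1,\sup_{|e|\le i}|f(e)-f'(e)|\Big),$$
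provided the $c_i>0$ decrease fast enough. The image of the ball is compact and has Hausdorff dimension at most $n$, hence topological dimension at most $n$. The countable sum theorem gives the claim [Hurewicz and Wallman (1941), Chapters III and VII].

The groups $G_i=\alpha^i(G)$, $i\ge1$, lie in $\{\Gamma_y\Gamma_0^{-1}:y\in\mathbb R^n\}$. By (R1) they are connected Lie groups, and the inclusions $G_{i+1}\subset G_i$ are continuous. Their dimensions are nonincreasing, so $\dim G_{i+1}=\dim G_i$ for some $i$. Then $G_{i+1}=G_i$. Call this group $N$, with its Lie topology. The map $\alpha:N\to N$ is a continuous surjective homomorphism, hence a covering.

**(iv) The decomposition.** Put $q=h+i$ and $\xi(y)=T^q_{0,y}=\alpha^i(T^h_{0,y})$. By (R1), $\xi$ is a continuous map into $N$. By (A.3),
$$\xi(\theta y)=\alpha^q(\theta)\,\xi(y)\qquad(\theta\in N).$$
Taking $y=0$ shows that $\alpha^q$ factors through $\mathbb R^n$, so it is null-homotopic. A covering is injective on fundamental groups. Hence $N$ is simply connected and $\alpha$ is an automorphism. Since the homeomorphism $\alpha^q$ is null-homotopic, $N$ is contractible.

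Set $X=\alpha^{-q}\circ\xi$, $U=X^{-1}(1)$ and $u(y)=X(y)^{-1}y$. Since $X(\theta y)=\theta X(y)$, the map $(X,u)$ is a homeomorphism onto $N\times U$, with inverse $(\theta,u)\mapsto\theta u$. By (A.2),
$$\xi(g(y,e))=T^q_{g(0,e),\,g(y,e)}\;\xi(g(0,e))=\alpha(\xi(y))\,\xi(g(0,e)).$$
This is (2.3) with $\eta(e)=X(g(0,e))$. Finally, $g_w(y)=\xi(y)\,g_w(0)$ for $w$ of length $q$, and $u$ is constant on the orbits of $N$. Hence $u(g_w(y))=u(g_w(0))=:M(w)$. ∎

### A.3 Proof of Proposition 2

**Lemma 2.** *Let $\mu$ be a probability on a contractible Lie group, and let $x\mu$ denote its left translate. If $\|x_j\mu-\mu\|\to0$, then $x_j\to1$. In particular, $x\mu=\mu$ only for $x=1$.*

**Proof.** Choose a compact $K$ with $\mu(K)>2/3$. If $\|x\mu-\mu\|<1/3$, then $x^{-1}K$ meets $K$, so $x\in KK^{-1}$. The stabilizer of $\mu$ is therefore a compact subgroup, which is trivial by (R2). The sequence $(x_j)$ is relatively compact, and its limit points lie in this stabilizer. ∎

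Let $\mu_j$ be the distribution of $\zeta_j$, and let $\mu$ be the image under $X$ of the stationary distribution. By (2.4) and (R3), $\|\alpha^j(x)\mu_j-\mu\|\to0$ for every $x\in N$. The case $x=1$ gives $\|\mu_j-\mu\|\to0$. Hence $\|\alpha^j(x)\mu-\mu\|\to0$, and $\alpha^j(x)\to1$ by Lemma 2.

By (R4), $N$ is nilpotent and simply connected, so its exponential map is a diffeomorphism. In these coordinates, $\alpha$ is a Lie algebra automorphism $\Phi$ with $\Phi^j\to0$, and the product is a finite Baker–Campbell–Hausdorff sum. Nilpotent Lie algebras of dimension at most two are commutative. ∎

### A.4 Proof of Proposition 3

**(i) Words that cannot be separated.** Write $p_y(w)=g_w(y)$. Two words of length $h$ *meet* if $p_y(w)=p_y(w')$ for some $y$. Let $\approx$ be the equivalence relation generated by meeting.

The map $\Psi_y(w)=(e_1,\dots,e_{h-1},p_y(w))$ is a diffeomorphism of $\mathbb R^{nh}$ that depends smoothly on $y$. Let $V_{y,l}$, for $l\le n(h-1)$, be the pullbacks by $\Psi_y$ of the first $n(h-1)$ coordinate fields. They are complete, and their flows are transitive on each fibre of $p_y$. The classes of $\approx$ are therefore the orbits of the family $(V_{y,l})$, and (R5) applies.

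For a class $C$ we have $\Psi_y(C)=\mathbb R^{n(h-1)}\times p_y(C)$. Thus $p_y(C)$ is a connected weakly embedded submanifold of $\mathbb R^n$, with the same codimension as $C$. For fixed $y$, these sets form a partition $\mathcal F^h_y$ of $\mathbb R^n$, whose elements we call *leaves*.

If $w$ and $w'$ meet, so do $(w,e)$ and $(w',e)$. So do $(e,w)$ and $(e,w')$, because $g_e$ is onto. Now $p_y(w,e)=g_e(p_y(w))$ and $p_y(e,w)=p_{g(y,e)}(w)$. This gives two properties.

(a) Each $g_e$ maps every leaf of $\mathcal F^h_y$ into a leaf of $\mathcal F^{h+1}_y$.

(b) For all $y$ and $z$, every leaf of $\mathcal F^h_z$ lies in a leaf of $\mathcal F^{h+1}_y$.

**(ii) Stabilization.** Let $m_h$ be the smallest dimension of a leaf of $\mathcal F^h_y$. It does not depend on $y$. Given leaves $L\in\mathcal F^h_y$ and $L'\in\mathcal F^{h+1}_y$, we can choose $e$ so that $g_e(L)$ meets $L'$. Then $g_e(L)\subset L'$ by (a), so $\dim L\le\dim L'$. Hence every leaf at length $h$ has dimension between $m_h$ and $m_{h+1}$.

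The $n+2$ integers $m_2\le\dots\le m_{n+3}$ lie between $0$ and $n$. There is thus an $r$ with $2\le r\le n+2$ and $m_r=m_{r+1}=:n-d$. All leaves at length $r$ have dimension $n-d$.

Take a class $C$ of length $r+1$ and codimension $d$, and put $L_y=p_y(C)$. These sets cover $\mathbb R^n$, because each $g_w$ is onto. By (b), $L_y$ is a union of leaves of $\mathcal F^r_z$, for any $z$. These leaves have the same dimension as $L_y$, so they are open in it. Since $L_y$ is connected, it is a single leaf. Therefore $\mathcal F^r_z=\{L_y:y\in\mathbb R^n\}$ does not depend on $z$. Call this foliation $\mathcal F$.

The same argument with (a) shows that $g_e^{-1}(L_y)$ is a single leaf. Hence each $g_e$ induces a permutation $\bar g_e$ of the leaves of $\mathcal F$.

**(iii) A group acting on the leaves.** For words of length $r$, the points $g_w(y)$ and $g_{w'}(y)$ lie in the same leaf if and only if $w\approx w'$. This condition does not involve $y$. So if $\bar g_w$ and $\bar g_{w'}$ agree on one leaf, they are equal. By appending zeros, the same holds for words of lengths one and two.

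Let $\Sigma=\{\bar g_e:e\in\mathbb R^n\}$ and $s=\bar g_0$. Any leaf is sent to any other by exactly one element of $\Sigma$. Matching two-letter words on one leaf therefore gives
$$\Sigma\Sigma=\Sigma s=s\Sigma.$$
It follows that $\Theta=\Sigma s^{-1}$ is normalized by $s$ and closed under composition. It contains the identity, and exactly one of its elements sends a given leaf to another. Hence it is a group acting simply transitively on the leaves.

Let $\mathcal G$ be the group of diffeomorphisms of $\mathbb R^n$ that permute the leaves as some element of $\Theta$ does. An element of $\mathcal G$ that preserves one leaf preserves all of them. The maps $\theta_e=g_e\circ g_0^{-1}$ belong to $\mathcal G$. Also $\theta_0$ is the identity, and $e\mapsto\theta_e(z)$ is a diffeomorphism for each $z$.

**(iv) Its Lie algebra.** Put $Z_v(z)=\frac{d}{dt}\theta_{tv}(z)|_{t=0}$. For each $z$, the map $v\mapsto Z_v(z)$ is a linear isomorphism.

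Suppose that $Z_v(z)$ is tangent to the leaf at one point $z$. Choose a curve $e(t)$ with $e(0)=0$ and $\dot e(0)=v$ such that $\theta_{e(t)}(z)$ stays in that leaf. Then $\theta_{e(t)}$ preserves all leaves, so $Z_v$ is tangent to $\mathcal F$ everywhere. Such vectors $v$ form a subspace $W$ of dimension $n-d$. Define a one-form $\omega$ with values in $\mathfrak n=\mathbb R^n/W$ by $\omega(Z_v)=v+W$. Its kernel is the tangent bundle of $\mathcal F$.

We claim that, for any smooth path $\varphi_t$ in $\mathcal G$ starting at the identity,
$$\omega(\dot\varphi_0)\ \text{is a constant function on }\mathbb R^n.\tag{A.4}$$
Indeed, define $e(t)$ by $\theta_{e(t)}(0)=\varphi_t(0)$. Then $\theta_{e(t)}^{-1}\varphi_t$ fixes $0$, so it preserves all leaves. Hence $\dot\varphi_0-Z_{\dot e(0)}$ is tangent to $\mathcal F$, which proves (A.4).

The field $(\theta_{tv})_*Z_{v'}$ is the initial velocity of the path $\tau\mapsto\theta_{tv}\theta_{\tau v'}\theta_{tv}^{-1}$. Applying (A.4) and differentiating in $t$ shows that $\omega([Z_v,Z_{v'}])$ is constant. Since $\theta_{tv}$ preserves $\mathcal F$, the bracket of $Z_v$ with a tangent field is tangent. Thus
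$$[v+W,\,v'+W]=\omega([Z_v,Z_{v'}])$$
is a well-defined Lie bracket on $\mathfrak n$. Evaluation on the fields $Z_v$ gives $d\omega+\frac12[\omega,\omega]=0$.

**(v) The factor.** Let $N$ be the simply connected group with Lie algebra $\mathfrak n$, and let $X$ be given by (R6). It is a submersion, and the components of its fibres are the leaves.

Apply (A.4) to $\tau\mapsto\theta_{(t+\tau)e}\theta_{te}^{-1}$. It shows that the curve $t\mapsto X(z)^{-1}X(\theta_{te}z)$ solves a differential equation that does not depend on $z$. Hence
$$X(\theta_ez)=X(z)\,b(e),\qquad b(e)=X(\theta_e(0)).\tag{A.5}$$
The common image $B$ of $X$ and $b$ is open and contains $1$. By (A.5), $xB=B$ for each $x\in B$. So $B$ is an open subgroup, and $B=N$.

If $e(x)$ is a local section of the submersion $b$, then $(x,z)\mapsto\theta_{e(x)}(z)$, for $z\in X^{-1}(1)$, is a local trivialization of $X$. Thus $X$ is a fibre bundle. Its fibres are connected, because $\mathbb R^n$ is connected and $N$ is simply connected. They are therefore exactly the leaves.

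Since $\mathbb R^n$ is contractible, the fibre has the homology of the loop space of $N$. The fibre is a finite-dimensional manifold. By (R2) and (R7), the maximal compact subgroup of $N$ is trivial, so $N$ is contractible.

By (A.5), $\Theta$ is the group of right translations of $N$. The map $s$ is a diffeomorphism of $N$ that normalizes $\Theta$. Hence $s(x)=\alpha(x)c$ for an automorphism $\alpha$ and an element $c$. Since $g_e=\theta_e\circ g_0$, equation (2.3) holds with $\eta(e)=c\,b(e)$.

Let $h\ge r$. By (2.4), words that meet have the same $\zeta_h$. Conversely, if $\zeta_h(w)=\zeta_h(w')$, then $p_0(w)$ and $p_0(w')$ lie in one leaf of $\mathcal F$. By (b) they lie in one leaf of $\mathcal F^h_0$, so $w\approx w'$. The classes of $\approx$ are therefore the fibres of $\zeta_h=X\circ p_0$, which is a fibre bundle with connected fibres.

If $X'$ is any map as in part 2, its aggregated innovation also takes equal values on words that meet. So $X'$ is constant on the leaves of $\mathcal F$. This proves part 2.

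**(vi) Recoverable functions.** The variable $\zeta_h=\alpha^h(x_0)^{-1}x_h$ is recoverable. Conversely, let $k$ be recoverable; we may assume it is bounded. Given $(y_0,y_h)$, the shocks $\varepsilon_1,\dots,\varepsilon_h$ are independent of the other sampled values. Hence $k=\kappa(y_0,y_h)$ almost surely, for some measurable $\kappa$.

By Fubini's theorem, for a dense set of $y$ we have $k=\kappa(y,\cdot)\circ p_y$ almost everywhere. For these $y$, $V_{y,l}k=0$ in the sense of distributions. By continuity in $y$, this holds for all $y$.

Thus $k\circ\varphi=k$ almost everywhere for each $\varphi$ in the group generated by the flows of these fields, and $(\varphi_*V_{y,l})k=0$. By (R5), the fields $\varphi_*V_{y,l}$ span the tangent spaces to the fibres of $\zeta_h$. So all derivatives of $k$ along these fibres vanish. The fibres are connected, so $k$ is almost everywhere a function of $\zeta_h$ in each local trivialization, and hence globally. ∎

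### A.5 Proof of Proposition 4

Fix $j\ge\max(q,q')$. Let $N$ act on $\mathbb R^n\cong N\times U$ by left multiplication on the first coordinate. By (3.1),
$$P_j(y,\cdot)=\alpha^j(X(y))\,\nu,\qquad \nu=P_j(0,\cdot).$$
Define $\Delta(a,b)=\|\alpha^j(a)\nu-\alpha^j(b)\nu\|$ on $N$. This pseudo-distance is left-invariant. It is continuous, since $y\mapsto P_j(y,\cdot)$ is continuous in total variation by Scheffé's lemma. Lemma 2, applied to the marginal of $\nu$ on $N$, shows that it is a distance and that it induces the topology of $N$.

Define $\Delta'$ on $N'$ in the same way. Then
$$\Delta(X(y),X(z))=\|P_j(y,\cdot)-P_j(z,\cdot)\|=\Delta'(X'(y),X'(z)).$$
Hence $X'=F\circ X$ for an isometry $F$ of $N$ onto $N'$, with $F(1)=1$. By Proposition 2 and (R8), $F$ is an isomorphism.

Identify the two groups by $F$. Let $\mu$ and $\mu'$ be the distributions of $\eta(\varepsilon)$ and $\eta'(\varepsilon)$. The distribution of $x_1$ given $y_0=y$ is $\alpha(x)\mu=\alpha'(x)\mu'$, where $x=X(y)$. Taking $x=1$ gives $\mu=\mu'$. Lemma 2 then gives $\alpha=\alpha'$.

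If $d<n$, distinct states with the same $X$ have the same predictive distribution at horizon $q$. If $d=n$, then $X$ is injective, and (2.4) with Lemma 2 separates the predictive distributions at every horizon. In this case $\eta=X\circ\Gamma_0$ is bijective, and (2.3) gives $g'(y,e)=g(y,S(e))$ with $S=\Gamma_0^{-1}\Gamma_0'$. This map preserves $N(0,Id)$, because both representations have the same transition from $0$. ∎

### A.6 Proofs of Proposition 5 and Corollary 3

Let $f(y,z)$ and $\tilde f(y,z)$ be the $i$-th components of $\Gamma_y^{-1}(z)$ and $\tilde g(y,\cdot)^{-1}(z)$. By assumption, for all $y_0,\dots,y_h$,
$$\tilde f(y_0,y_h)=k\big(f(y_0,y_1),\dots,f(y_{h-1},y_h)\big).\tag{A.6}$$
Each level set of $f(y_{h-1},\cdot)$ thus lies in a level set of $\tilde f(y_0,\cdot)$. Both are closed sets homeomorphic to $\mathbb R^{n-1}$, so they coincide by invariance of domain and connectedness.

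Since $h\ge2$, the points $y_0$ and $y_{h-1}$ vary freely. All the functions $f(y,\cdot)$ and $\tilde f(y,\cdot)$ therefore have the same level sets as $v=f(0,\cdot)$, and $k$ is injective in its last argument.

Replace $y_{h-1}$ in (A.6) by a point with the same value of $v$. The left side and the first $h-1$ arguments of $k$ are unchanged. So $f(y,\cdot)$ depends on $y$ only through $v(y)$. Consequently
$$v(g(y,e))=\gamma(v(y),e_i),$$
where $\gamma$ is bijective in its second argument.

Let $\iota(c)$ be the vector with $c$ in position $i$ and zeros elsewhere, and put $\sigma=\Gamma_0\circ\iota$. Then $\gamma(a,c)=v(g(\sigma(a),\iota(c)))$. Its derivative in $c$ does not vanish, since $v\circ\Gamma_y$ is a submersion that depends only on $e_i$. So $\gamma$ satisfies Definition 1. By (A.6) it is coherent, with low-frequency model $v(\tilde g(\sigma(a),\iota(c)))$. Proposition 1 in dimension one now gives Proposition 5, with $\xi_i$ a monotone transformation of $v$.

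If all shocks aggregate separately, the $n$ indices $v$ are the components of $\Gamma_0^{-1}$. Hence $(\xi_1,\dots,\xi_n)$ is a homeomorphism, which we center so that it vanishes at $0$. This gives the factor model. It also gives a decomposition (3.1) in which the sources of type (5.1) form an additive group factor.

Take two such representations under the assumptions of Corollary 3. By Proposition 4 both have $d=n$, and $x'_t=Fx_t$ for an invertible matrix $F$ with $F\,\mathrm{diag}(\rho_i)=\mathrm{diag}(\rho_i')\,F$. So $F$ mixes only sources with equal coefficients. Applying (R9) to the innovations of each such block shows that $F$ is a scaled permutation. Each shock of one representation is then a strictly monotone function of a shock of the other. Both are standard normal, so they agree up to sign. ∎
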